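# VARIATIONAL-HEMIVARIATIONAL INEQUALITIES ON EPI-LIPSCHITZ SETS: NECESSARY AND SUFFICIENT CONDITIONS ON THE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $V$ be a reflexive Banach space compactly embedded in a Banach space $H$. We study variational-hemivariational inequalities on $C=C_0\cap V$, where $C_0\subset H$ is closed and has a hypertangent direction in $V$ at each point of $C$. The operator is bounded, pseudomonotone and quadratically coercive, and the usual smallness condition holds. For operators of linear or subquadratic growth, the solution set is nonempty and bounded for all data if and only if two conditions hold: finitely many balls of arbitrarily small radius suffice to meet all translated Clarke tangent cones of $C$, and some component of $C$ has nonzero Euler characteristic. If $V$ is infinite-dimensional and quadratic growth is allowed, the criterion changes. Solutions then exist for all data if and only if $0\in C$ and the outward radial direction is hypertangent at no boundary point of the component of $0$. We apply the first result to a semipermeability problem.

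**Keywords.** Hemivariational inequality; Clarke tangent cone; Epi-Lipschitz set; Euler characteristic; Pseudomonotone operator.

## 1. INTRODUCTION

Hemivariational inequalities go back to Panagiotopoulos, who used Clarke's generalized gradient to describe nonmonotone laws in mechanics [1, 2]. When a convex potential is present as well, one speaks of a variational-hemivariational inequality; see [3]. Most of the existence theory concerns convex sets of admissible states.

Naniewicz [4] treated admissible sets that are star-shaped with respect to a ball, by penalization with the distance function. Noncoercive and evolutionary versions appear in [5] and [6], and Migórski and Fengzhen [7] added a convex potential. Chadli and Yao [8, Theorem 3.1] proved existence on such sets for coercive pseudomonotone operators of linear growth, with no relaxed monotonicity assumption on the superpotential. These are all sufficient conditions.

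A second line of work links solvability to topology. Equilibria on compact nonconvex sets were studied by Clarke, Ledyaev and Stern [9], Cornet [10], and Ben-El-Mechaiekh and Kryszewski [11], the last two papers using the Euler characteristic. Cornet and Czarnecki [12] gave necessary and sufficient conditions on compact epi-Lipschitz subsets of $\mathbb R^n$. In reflexive spaces, Klimov [13, 14, 15] obtained Poincaré–Hopf and Hopf theorems for maps of monotone type, considered inclusions with the normal cone of a nonconvex set, and studied the homology of finite-dimensional sections. The principle that a nonzero Euler characteristic produces a solution belongs to these authors, and we do not claim that our existence argument, taken alone, lies outside Klimov's theory.

In this paper, we determine which constraint sets can replace the star-shaped ones in the theorem of Chadli and Yao. We keep only a local consequence of their hypothesis, the existence of hypertangent directions, and prove two characterizations.

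Theorem 3.1 identifies the sets on which the solution set is nonempty and bounded for all the data allowed in [8, Theorem 3.1]. It also relaxes linear growth of the operator to subquadratic growth. The finite-dimensional criterion does not carry over, since the problem can be unsolvable on a contractible set that is smooth and bounded in $H$ (Example 3.1). What has to be added is a piercing condition on the tangent cones, and we prove that it is necessary. Theorem 3.2 shows that, in infinite dimensions, quadratic growth is a threshold. From that rate on, a weak form of star-shapedness is necessary and sufficient for solvability for all data. To our knowledge, both characterizations are new.

We use no penalization. If there is no solution, pseudomonotonicity lets us detect this with finitely many test points, and the problem becomes finite-dimensional. For the converses, we construct convex potentials and operators from the geometry of the set. Section 4 treats a heat conduction model in which the temperature must be close to one of several prescribed profiles.

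## 2. PRELIMINARIES

Throughout, $V\ne\{0\}$ is a real reflexive Banach space, $H$ is a real Banach space, and $V\subset H$ with compact embedding $i$. The norms of $V$ and $V^*$ are written $\|\cdot\|$. The closed and open balls of $V$ with center $0$ and radius $R$ are $B_R$ and $B_R^\circ$. Topological terms for subsets of $V$ refer to $\|\cdot\|$ unless they carry the prefix $H$.

Each $B_R$ is $H$-compact, and its $H$-topology is its weak topology. In particular, $V$ is separable. A map is *compact* if it is continuous and sends bounded sets to relatively compact sets. We write $\mathrm H_*$ for singular homology with rational coefficients. When $\mathrm H_*(X)$ is finite-dimensional, $\chi(X)=\sum_k(-1)^k\dim \mathrm H_k(X)$.

Let $C_0\subset H$ be closed, with $C:=C_0\cap V\neq\emptyset$. For $u\in C$, put $T_C(u):=T_{C_0}(u)\cap V$, where $T_{C_0}(u)$ is the Clarke tangent cone in $H$. This is a closed convex cone.

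**Definition 2.1.** [16] A vector $w\in H$ is *hypertangent* to $C_0$ at $u\in C_0$ if, for some $\varepsilon>0$,
$$y+tw'\in C_0\quad\text{whenever } y\in C_0,\ \|y-u\|_H<\varepsilon,\ \|w'-w\|_H<\varepsilon,\ 0<t<\varepsilon. \tag{2.1}$$
For $u\in C$, we denote by $I(u)$ the set of hypertangents at $u$ that belong to $V$.

The following hypothesis is in force in the rest of the paper.

**[H$_L$]** $I(u)\ne\emptyset$ for every $u\in C$.

If $V$ is dense in $H$, this says that $C_0$ is epi-Lipschitz at the points of $C$. By a theorem of Rockafellar [16, Theorem 2.4.8], the set of hypertangents at $u$, when nonempty, is the interior of $T_{C_0}(u)$. We put $C^\circ:=V\cap\operatorname{int}_H C_0$ and $\partial C:=C\setminus C^\circ$.

**Lemma 2.1.**

(i) *The set $I(u)$ is open, convex and stable under positive multiples, and $T_C(u)+I(u)\subset I(u)\subset T_C(u)$. The set $\{(u,w):u\in C,\ w\in I(u)\}$ is relatively open in $C\times V$ for the norm of $H\times H$.*

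(ii) *Let $Z\subset C$ be $H$-compact, and let $w:Z\to V$ be continuous for the $H$-norm on both sides, with $w(u)\in I(u)$. Then there is $\varepsilon\in(0,1)$ such that $u+tw(u)+y\in C_0$ for $u\in Z$, $0<t\le\varepsilon$ and $\|y\|_H\le t\varepsilon$.*

(iii) *The set $C^\circ$ is the interior of $C$ in $V$. For $u\in C$, the conditions $u\in C^\circ$, $I(u)=V$ and $0\in I(u)$ are equivalent.*

*Proof.* Part (i) follows from Rockafellar's theorem and (2.1).

For (ii), let $\varepsilon_x$ be the constant in (2.1) for the pair $(x,w(x))$. Cover $Z$ by finitely many sets
$$\{u\in Z:\|u-x\|_H<\varepsilon_x,\ \|w(u)-w(x)\|_H<\varepsilon_x/2\},$$
and take $\varepsilon<1$ smaller than all the corresponding numbers $\varepsilon_x/2$.

For (iii), every vector is hypertangent at a point of $C^\circ$, and $0\in I(u)$ implies $u\in C^\circ$ by (2.1). The set $C^\circ$ is open in $V$. Conversely, if $u$ is interior to $C$ in $V$ and $w\in I(u)$, then (2.1) with $y=u-tw$ and small $t$ gives $u\in C^\circ$. $\square$

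We say that $G\subset V$ *guards* $Z\subset C$ if $G$ meets $u+I(u)$ for every $u\in Z$.

**Lemma 2.2.** *Let $Z\subset C$ be $H$-compact.*

(i) *A nonempty set that guards $Z$ has a nonempty finite subset $F$ that guards $Z$. For any such $F$, there is a continuous $\gamma:H\to\operatorname{conv}F$ with $\gamma(u)-u\in I(u)$ on $Z$.*

(ii) *For each $\eta>0$, there is a continuous $w:H\to B_\eta$, with values in a finite-dimensional subspace, such that $w(u)\in I(u)$ on $Z$.*

*Proof.* The sets $O_x=\{u\in Z:x-u\in I(u)\}\cup(H\setminus Z)$ are open in $H$, so compactness gives $F$. Let $(\theta_x)_{x\in F}$ be a partition of unity on $H$ subordinate to $(O_x)_{x\in F}$. Since $I(u)$ is convex, $\gamma=\sum_{x\in F}\theta_x\,x$ has the required property. For (ii), repeat the argument with the condition $x\in I(u)$, and multiply the resulting map by a small positive constant. $\square$

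**Lemma 2.3.** *Each component $D$ of $C$ is path connected, and is relatively $H$-open and $H$-closed in $C$. The inclusion of $D^\circ:=D\cap C^\circ$ in $D$ induces an isomorphism in homology. In particular, $D\cap B_R$ is $H$-compact, and $D^\circ$ is open and connected.*

*Proof.* Let $u\in C$ and $w\in I(u)$. Take $\varepsilon<1$ as in (2.1) and $t=\varepsilon/2$. If $y\in C$ and $\|y-u\|_H<t\varepsilon$, the polygonal line through $y$, $y+tw$, $u+tw$, $u$ lies in $C$. Thus the path components are relatively $H$-open, which proves the first assertion.

If $Z\subset D$ is compact, Lemmas 2.2(ii) and 2.1(ii) give a homotopy $u+tw(u)$, $0\le t\le\varepsilon$, on $Z$, with values in $D^\circ$ for $t>0$. Applying it to the support of a relative cycle, we obtain $\mathrm H_*(D,D^\circ)=0$. $\square$

We need two classical theorems. In both, $E\neq\{0\}$ is a finite-dimensional space and $\deg$ is the Brouwer degree.

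**Theorem 2.1** (Lefschetz–Hopf; see [17]). *Let $W\subset E$ be bounded and open, and let $\Psi:\overline W\to W$ be continuous. Then the induced endomorphism $\Psi_*$ of $\mathrm H_*(W)$ has finite rank, and*
$$\deg(\mathrm{id}-\Psi,W,0)=\sum_k(-1)^k\operatorname{tr}\big(\Psi_*|_{\mathrm H_k(W)}\big).$$

**Theorem 2.2** (Hopf). *Let $\dim E\ge2$ and let $W\subset E$ be open and connected. Let $\psi:W\to E$ be continuous, with compact zero set and $\deg(\psi,W,0)=0$. Then there is a continuous $\kappa:E\to E$ with compact support in $W$ such that $\psi-\kappa$ has no zero in $W$.*

Theorem 2.2 is the extension theorem [18, Chapter 5, Theorem 1.8], applied to a compact connected smooth subdomain of $W$ with the zeros in its interior. Suppose that $E\subset V$ and that $O\supset W$ is open in $V$ (or in $H$). By Tietze's theorem, $\kappa$ then extends to a bounded continuous $E$-valued map on $V$ (or on $H$) that vanishes outside $O$.

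**Lemma 2.4.** *Suppose that $B_M$ meets $u+T_C(u)$ for every $u\in C$, and let $R>M$. Then $B_R^\circ$ guards $C$, and $\mathrm H_*(C)$ is finite-dimensional.*

*Moreover, let $E\ne\{0\}$ be a finite-dimensional subspace of $V$ containing a finite set $F\subset B_R^\circ$ that guards $C\cap B_R$. For a component $D$ of $C$, put*
$$X=D\cap E\cap B_R,\qquad W=D^\circ\cap E\cap B_R^\circ .$$
*Let $g:X\to E\cap B_R^\circ$ be continuous with $g(u)-u\in I(u)$. Then $W$ is connected, it contains all fixed points of $g$, and $\deg(\mathrm{id}-g,W,0)=\chi(D)$.*

*Proof.* Adding a small element of $I(u)$ to a point of $B_M\cap(u+T_C(u))$ shows that $B_R^\circ$ guards $C$.

*Step 1.* Let a nonempty finite set $F'$ guard $C\cap B_r$, and let $P$ be convex with $F'\subset P\subset B_r$. We show that the inclusion $C\cap P\to C\cap B_r$ is a homotopy equivalence.

Take $\gamma$ from Lemma 2.2(i), and take $\varepsilon$ from Lemma 2.1(ii) for $w=\gamma-\mathrm{id}$ on $C\cap B_r$. The map $\Phi(u)=u+\varepsilon(\gamma(u)-u)$ sends the pair $(C\cap B_r,C\cap P)$ into itself. It is homotopic to the identity of this pair along segments. With $q=1-\varepsilon$, induction gives
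$$\Phi^n(u)=q^nu+(1-q^n)p_n(u),$$
where $p_n$ is continuous with values in $\operatorname{conv}F'$. For large $n$,
$$\|\Phi^n(u)-p_n(u)\|_H\le 2r\|i\|q^n\le\varepsilon^2 .$$
By Lemma 2.1(ii), applied at $\Phi^{n-1}(u)$, the segment from $\Phi^n(u)$ to $p_n(u)$ lies in $C$. It also lies in $B_r$, and in $P$ if $u\in P$. So the identity of the pair is homotopic to $p_n$, which takes its values in $C\cap P$. This proves the claim.

*Step 2.* For $r\ge R$, apply Step 1 with $F'\subset B_R^\circ$ and $P=B_R$. Singular chains have compact support, so $\mathrm H_*(C\cap B_R)\to\mathrm H_*(C)$ is an isomorphism. Now apply Step 1 with $r=R$, $F'=F$ and $P=E\cap B_R$. It follows that $C\cap E\cap B_R\to C$ induces an isomorphism in homology. This isomorphism splits over the components of $C$, so $\mathrm H_*(X)\cong\mathrm H_*(D)$.

*Step 3.* The set $X$ is compact and contains $\overline W$. By Lemma 2.1(ii), there is $\varepsilon\in(0,1)$ such that $\Psi_t=\mathrm{id}+t(g-\mathrm{id})$ maps $X$ into $W$ for $0<t\le\varepsilon$. Hence the fixed points of $g$ lie in $W$, the inclusion $W\to X$ is a homotopy equivalence, and $\Psi_\varepsilon$ induces the identity of $\mathrm H_*(W)\cong \mathrm H_*(D)$. In particular, $W$ is connected. By Theorem 2.1, $\mathrm H_*(D)$ is finite-dimensional, and
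$$\deg(\mathrm{id}-g,W,0)=\deg(\mathrm{id}-\Psi_\varepsilon,W,0)=\chi(D).$$
The same argument with $C$ in place of $D$, and with $F$ and $g$ supplied by Lemma 2.2(i), shows that $\mathrm H_*(C)$ is finite-dimensional. $\square$

**Definition 2.2.** An operator $A:V\to V^*$ is *bounded* if it maps bounded sets to bounded sets. It is *pseudomonotone* (in the sense of Brézis) if $u_n\rightharpoonup u$ and $\limsup\langle Au_n,u_n-u\rangle\le0$ imply
$$\liminf\langle Au_n,u_n-v\rangle\ge\langle Au,u-v\rangle\quad\text{for all } v\in V.$$

The space $V$ has an equivalent norm for which $V$ and $V^*$ are locally uniformly convex. We call such a norm *regular*. Its duality map $J$ is the derivative of $\frac12\|\cdot\|^2$. It is continuous and monotone, and $\langle Ju,u\rangle=\|u\|^2=\|Ju\|^2$. Moreover, $x_n\rightharpoonup x$ and $\langle Jx_n-Jx,x_n-x\rangle\to0$ imply $x_n\to x$; see [19, Chapter 32].

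**Lemma 2.5.** *Let the norm of $V$ be regular, and let $\pi:V\to V$ and $L:V\to V^*$ be compact maps. Let $\mu_1\ge\frac12$ and $\mu_2\ge0$ be continuous functions on $V$ that are bounded on bounded sets. Then*
$$Au=\mu_1(u)J(u-\pi(u))+\mu_2(u)Ju+L(u)$$
*is continuous, bounded and pseudomonotone.*

*Proof.* Only pseudomonotonicity needs proof. Let $u_n\rightharpoonup u$ with $\limsup\langle Au_n,u_n-u\rangle\le0$. Consider any subsequence along which $\pi(u_n)$ converges. Then $x_n=u_n-\pi(u_n)$ has a weak limit $x$, and $x_n-x-(u_n-u)\to0$. The monotonicity of $J$ and the compactness of $L$ give
$$\langle Au_n,u_n-u\rangle\ge\tfrac12\langle Jx_n-Jx,x_n-x\rangle+o(1).$$
So $x_n\to x$. It follows that the whole sequence $u_n$ converges to $u$, and the continuity of $A$ finishes the proof. $\square$

## 3. PROBLEM STATEMENT AND MAIN RESULTS

Let $j^0$ and $\partial j$ denote Clarke's directional derivative and generalized gradient. We consider the problem
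$$\begin{cases}\text{Find } u\in C \text{ such that}\\ \Theta(u,v):=\langle Au-f,v-u\rangle+j^0(u;v-u)+\varphi(v)-\varphi(u)\ge0\quad\text{for all } v\in u+T_C(u).\end{cases}\tag{3.1}$$
The data $(A,j,\varphi,f)$ are called *admissible* if they satisfy the following hypotheses.

**[H$_A$]** $A:V\to V^*$ is bounded and pseudomonotone, and $\langle Au,u\rangle\ge a_A\|u\|^2+b\|u\|+c$ on $V$, with $a_A>0$ and $b,c\in\mathbb R$.

**[H$_j$]** $j:H\to\mathbb R$ is locally Lipschitz, and $\|\xi\|_{H^*}\le a_0+a_j\|u\|_H$ for $u\in H$ and $\xi\in\partial j(u)$, with $a_0,a_j\ge0$.

**[H$_\varphi$]** $\varphi:V\to\mathbb R$ is convex and lower semicontinuous, hence continuous.

**[H$_f$]** $f\in V^*$.

**[H$_0$]** $a_A>a_j\|i\|^2$.

We say that $A$ has *linear*, *subquadratic* or *quadratic growth* if $\|Au\|$ is $O(\|u\|)$, $o(\|u\|^2)$ or $O(\|u\|^2)$, respectively, as $\|u\|\to\infty$. The data in [8, Theorem 3.1] are exactly the admissible data with linear growth. Indeed, the finite-dimensional upper semicontinuity required there is automatic, by (P2) below.

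Our condition on the constraint is the following *piercing condition*.

**[H$_P$]** For every $\varepsilon>0$, there is a finite set $F\subset V$ such that $F+B_\varepsilon$ meets $u+T_C(u)$ for every $u\in C$.

It holds, for instance, if one compact subset of $V$ meets all the sets $u+T_C(u)$. By Lemma 2.4, it implies that $C$ has finitely many components and that their Euler characteristics are defined.

**Theorem 3.1.** *Assume* [H$_L$]. *The following are equivalent.*

(a) *For all admissible data with $A$ of linear growth, the solution set of (3.1) is nonempty and bounded.*

(b) *For all admissible data with $A$ of subquadratic growth, the solution set of (3.1) is nonempty and weakly compact.*

(c) [H$_P$] *holds, and some component of $C$ has nonzero Euler characteristic.*

*Moreover, suppose that* [H$_P$] *holds. Then, for the data in* (b), *every component with nonzero Euler characteristic contains a solution. If there is no such component, then (3.1) has no solution for $j=\varphi=0$, $f=0$ and some continuous operator of linear growth satisfying* [H$_A$].

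Before the proof, we record four properties of $\Theta$ for admissible data.

**(P1)** $\Theta(u,u)=0$, and $\Theta(u,\cdot)$ is convex and continuous.

**(P2)** $\Theta(\cdot,v)$ is upper semicontinuous, and bounded above on bounded sets.

**(P3)** If $u_n\rightharpoonup u$ and $\liminf\Theta(u_n,u)\ge0$, then $\limsup\Theta(u_n,v)\le\Theta(u,v)$ for all $v\in V$.

**(P4)** If $G\subset B_M$ and $\sup_G\varphi<\infty$, there is a constant $K$ such that
$$\Theta(u,v)\le-(a_A-a_j\|i\|^2)\|u\|^2+M\|Au\|+K(1+\|u\|)\quad\text{for } u\in V,\ v\in G.$$

To see this, recall that $j^0$ is upper semicontinuous on $H\times H$ and that $j^0(u;\cdot)$ is the support function of $\partial j(u)$ [16, Propositions 2.1.1 and 2.1.2]. This gives (P1) and the bound $j^0(u;w)\le(a_0+a_j\|u\|_H)\|w\|_H$. That bound, [H$_A$] and an affine minorant of $\varphi$ give (P4), and hence the second part of (P2).

Since $i$ is compact, $\Theta(u,v)-\langle Au,v-u\rangle$ is sequentially weakly upper semicontinuous in $u$. The assumption of (P3) therefore implies $\limsup\langle Au_n,u_n-u\rangle\le0$. So does strong convergence $u_n\to u$, because $A$ is bounded. Pseudomonotonicity now yields (P3) and the first part of (P2).

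The inequality $\Theta(u,v)<0$ need not persist under weak perturbations of $u$. The next lemma shows that a second test point repairs this.

**Lemma 3.1.** *Let the data be admissible. Let $u\in C\cap B_R$ and $v\in u+I(u)$ satisfy $\Theta(u,v)<0$. Then there are a point $v'$ of the segment $(u,v]$ and an $H$-neighborhood $U$ of $u$ in $C\cap B_R$ such that*
$$v-y,\ v'-y\in I(y)\quad\text{and}\quad\min\{\Theta(y,v),\Theta(y,v')\}<0\qquad\text{for all } y\in U.$$

*Proof.* For $n\ge2$, put $v_n=u+\frac1n(v-u)$. By Lemma 2.1(i),
$$U_n=\{y\in C\cap B_R:\ \|y-u\|_H<1/n,\ \ v-y,\ v_n-y\in I(y)\}$$
is an $H$-neighborhood of $u$ in $C\cap B_R$. If the lemma fails, there are $y_n\in U_n$ with $\Theta(y_n,v)\ge0$ and $\Theta(y_n,v_n)\ge0$. Then $y_n\rightharpoonup u$, and (P1) gives
$$0\le(1-\tfrac1n)\Theta(y_n,u)+\tfrac1n\Theta(y_n,v).$$
By (P2), $\liminf\Theta(y_n,u)\ge0$. Then (P3) gives $\Theta(u,v)\ge0$, a contradiction. $\square$

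We combine this with the partition of unity argument of Browder [20].

**Lemma 3.2.** *Let the data be admissible, and let $D$ be a component of $C$. Suppose that for each $u\in D\cap B_R$ there is $v_u\in u+T_C(u)$ with $\Theta(u,v_u)<0$. Then there are a finite set $F\subset V$ and a continuous $g:D\cap B_R\to\operatorname{conv}F$ such that*
$$g(u)-u\in I(u)\quad\text{and}\quad\Theta(u,g(u))<0\qquad\text{for all } u\in D\cap B_R.$$
*In particular, $g$ has no fixed point. If all $v_u$ lie in $B_R^\circ$, one can take $F\subset B_R^\circ$.*

*Proof.* After adding a small element of $I(u)$, we may assume that $v_u\in u+I(u)$. Apply Lemma 3.1 at each $u$, and use the $H$-compactness of $D\cap B_R$. This gives a finite set $F\subset\bigcup_u(u,v_u]$ such that the sets
$$\{y\in D\cap B_R:\ x-y\in I(y),\ \Theta(y,x)<0\},\qquad x\in F,$$
cover $D\cap B_R$. They are relatively open, by (P2) and Lemma 2.1(i). Take a subordinate partition of unity $(\theta_x)$ and put $g=\sum_{x\in F}\theta_x\,x$. The conclusions follow from the convexity of $I(u)$ and from (P1). $\square$

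*Proof of Theorem 3.1.* Clearly (b) implies (a). Steps 1 and 2 show that (c) implies (b). Steps 3 and 4 show that (a) implies (c). The two additional assertions are proved in Steps 2 and 4.

**Step 1.** Assume [H$_P$], and let the data be as in (b). We show that the solution set is weakly compact.

Choose $\varepsilon>0$ such that $\varphi$ is bounded above on $B_{2\varepsilon}$. Since $\varphi(x+y)\le\frac12\varphi(2x)+\frac12\varphi(2y)$, the function $\varphi$ is bounded above on every ball of radius $\varepsilon$. Take $F$ from [H$_P$], put $G=F+B_\varepsilon$, and choose $M$ with $G\subset B_M$. By (P4), [H$_0$] and subquadratic growth, there is $R>M$ such that
$$\Theta(u,v)<0\quad\text{whenever }\|u\|\ge R\text{ and } v\in G. \tag{3.2}$$
Since $G$ meets every $u+T_C(u)$, all solutions lie in $B_R^\circ$.

If $u\in C\cap B_R$ is not a solution, then $\Theta(u,v)<0$ for some $v\in u+I(u)$. By Lemma 3.1, an $H$-neighborhood of $u$ in $C\cap B_R$ contains no solution. So the solution set is $H$-closed in $C\cap B_R$, hence weakly compact.

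**Step 2.** In the setting of Step 1, suppose that a component $D$ contains no solution. We show that $\chi(D)=0$.

Each $u\in D\cap B_R$ has a point $v_u\in(u+T_C(u))\cap B_R^\circ$ with $\Theta(u,v_u)<0$. For $\|u\|=R$, this follows from (3.2). For $\|u\|<R$, take any $v$ violating (3.1) and replace it by $u+t(v-u)$ with $t>0$ small.

Lemma 3.2 gives a finite set $F\subset B_R^\circ$ and a map $g$ without fixed points. By Lemmas 2.4 and 2.2(i), we can enlarge $F$ to a finite subset of $B_R^\circ$ that guards $C\cap B_R$. Let $E\ne\{0\}$ be a finite-dimensional subspace containing $F$. Then Lemma 2.4 gives $\chi(D)=\deg(\mathrm{id}-g,W,0)=0$.

In Steps 3 and 4, we take $j=0$ and $f=0$. Admissibility and growth are then unaffected by an equivalent renorming of $V$, and so is [H$_P$]. We may therefore assume that the norm is regular.

**Step 3.** Suppose that [H$_P$] fails for some radius, which we write as $3\varepsilon$. We take $A=J$ and construct $\varphi$ so that the solution set is unbounded.

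Let $(x_k)_{k\ge1}$ be dense in $V$. We define $u_k\in C$ and affine functions $\ell_k$ by induction. Put
$$Q_k=\operatorname{conv}\{x_1,\dots,x_k,u_1,\dots,u_{k-1}\}.$$
Let $F$ be the union of a finite $\varepsilon$-net of $Q_k$ and a finite set guarding $C\cap B_k$. There is $u_k\in C$ such that $u_k+T_C(u_k)$ misses $F+B_{3\varepsilon}$. Then $\|u_k\|>k$, and $u_k+T_C(u_k)$ misses $Q_k+B_{2\varepsilon}$. Separating these two convex sets, we find $p_k\in V^*$ of norm one such that
$$p_k\ge0\ \text{ on }T_C(u_k),\qquad\langle p_k,x-u_k\rangle\le-\varepsilon\ \text{ for } x\in Q_k+B_\varepsilon .$$
Put $m_k=\max\{0,\ell_1(u_k),\dots,\ell_{k-1}(u_k)\}$ and
$$\ell_k(x)=m_k+\langle\lambda_kp_k-Au_k,\,x-u_k\rangle,$$
where $\lambda_k>0$ is so large that $\ell_k\le0$ on the bounded set $Q_k+B_\varepsilon$.

Define $\varphi=\sup\{0,\ell_1,\ell_2,\dots\}$. It is convex and lower semicontinuous. It is finite, because each $x\in V$ belongs to $Q_k+B_\varepsilon$ for all large $k$. For $n>k$, we have $u_k\in Q_n$, so $\ell_n(u_k)\le0$. Hence $\varphi(u_k)=m_k=\ell_k(u_k)$. For $v\in u_k+T_C(u_k)$, it follows that
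$$\Theta(u_k,v)\ge\langle Au_k,v-u_k\rangle+\ell_k(v)-\ell_k(u_k)=\lambda_k\langle p_k,v-u_k\rangle\ge0 .$$
Thus every $u_k$ is a solution, and (a) fails.

**Step 4.** Suppose that [H$_P$] holds and that $\chi(D)=0$ for every component $D$. We construct an operator for which there is no solution. Note that $\dim V\ge2$, since an interval has Euler characteristic one.

Fix $R$ as in Lemma 2.4. For each integer $k\ge0$, Lemma 2.2(i) gives a finite set $F_k\subset B_R^\circ$ guarding $C\cap B_{k+1}$, and an associated map $\gamma_k$. The functions
$$\eta_k(t)=\max\{0,1-|t-k|\},\qquad k\ge0, \tag{3.3}$$
form a partition of unity on $[0,\infty)$. Put $\gamma(u)=\sum_k\eta_k(\|u\|)\gamma_k(u)$. Then $\gamma:V\to B_R^\circ$ is compact as a map into $V$, and $\gamma(u)-u\in I(u)$ on $C$.

Let $E$ be a subspace of finite dimension at least two that contains $F_k$ for all $k\le R+1$. Then $\gamma(B_R)\subset E$, and one of these sets $F_k$ guards $C\cap B_R$. Put $O=C^\circ\cap B_R^\circ$. By Lemma 2.4, $O\cap E$ is a finite disjoint union of connected open sets $D^\circ\cap E\cap B_R^\circ$. On each of them, $\mathrm{id}-\gamma$ has compact zero set and degree zero.

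By Theorem 2.2 and the comment after it, there is a bounded continuous $\kappa:V\to E$, vanishing outside $O$, such that $g=\gamma+\kappa$ has no fixed point in $O\cap E$. Since $I(u)=V$ on $O$, we still have $g(u)-u\in I(u)$ on $C$.

Suppose that $g(u)=u\in C$. Then $\|u\|<R$, since otherwise $g(u)=\gamma(u)\in B_R^\circ$. Hence $u=g(u)\in E$. Also $0\in I(u)$, so $u\in C^\circ$. Thus $u\in O\cap E$, which is impossible. So $g$ has no fixed point in $C$.

Put $Au=J(u-g(u))$ and $m=\sup_V\|g\|$. By Lemma 2.5, $A$ is continuous, bounded and pseudomonotone. Moreover, $\|Au\|\le\|u\|+m$, and
$$\langle Au,u\rangle\ge\|u-g(u)\|^2-m\|u-g(u)\|\ge\|u\|^2-3m\|u\|-m^2 .$$
For every $u\in C$, we have $\langle Au,g(u)-u\rangle=-\|u-g(u)\|^2<0$. So (3.1) with $\varphi=0$ has no solution. $\square$

**Remark 3.1.** Suppose that $C_0$ is star-shaped with respect to a ball of $H$ with center $u_0\in V$. The identity $y+tw'=(1-t)y+t(y+w')$ shows that $u_0-u\in I(u)$ for all $u\in C$. So [H$_L$] holds, [H$_P$] holds with $F=\{u_0\}$, and $C$ is contractible. Thus Theorem 3.1 contains [8, Theorem 3.1].

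We do not consider the quasimonotone variant [8, Theorem 3.2], which needs an additional hypothesis as stated. For $V=H=C_0=\mathbb R$, the monotone operator equal to $u+1$ for $u\ge0$ and to $u-1$ for $u<0$ has no zero.

**Example 3.1.** Topology alone does not guarantee existence. Let $\Omega$ be a bounded domain, and regard $V=H^1_0(\Omega;\mathbb C)$ and $H=L^2(\Omega;\mathbb C)$ as real spaces. Let $C_0=\{u:1\le\|u\|_H\le2\}$. Then [H$_L$] holds. The set $C$ is homotopy equivalent to $V\setminus\{0\}$, hence contractible.

The operator $Au=-\Delta u+\sqrt{-1}\,u$ is linear and strongly monotone. For $u\in C$, the vector $w=-\sqrt{-1}\,u$ belongs to $T_C(u)$, and $\langle Au,w\rangle=-\|u\|_H^2<0$. So there is no solution for $j=\varphi=0$ and $f=0$.

We now remove the growth restriction.

**Theorem 3.2.** *Assume* [H$_L$] *and $\dim V=\infty$. The following are equivalent.*

(a) *Problem (3.1) has a solution for all admissible data, with no growth condition on $A$.*

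(b) *Problem (3.1) with $j=\varphi=0$ and $f=0$ has a solution for every continuous $A$ of quadratic growth satisfying* [H$_A$].

(c) *$0\in C$, and $u\notin I(u)$ for every $u\in D\cap\partial C$, where $D$ is the component of $C$ containing $0$.*

*Proof.* Clearly (a) implies (b).

**Step 1.** We show that (c) implies (a), by an argument of Leray–Schauder type. By (P4) with $G=\{0\}$ and $M=0$, there is $R>0$ such that $\Theta(u,0)<0$ for $\|u\|=R$.

Suppose that $D$ contains no solution, and take $F$ and $g$ from Lemma 3.2. Put
$$E=\operatorname{span}F,\qquad X=D\cap E\cap B_R,\qquad W=D^\circ\cap E\cap B_R^\circ,\qquad w=g-\mathrm{id}.$$
The map $w$ has no zero on the compact set $X$, so $\deg(-w,W,0)=0$. For small $t>0$, we have $tw(0)\in W$, so $\deg(\mathrm{id}-tw(0),W,0)=1$. The linear homotopy between these two maps must therefore vanish on the boundary of $W$ in $E$. This gives $u_t\in X\setminus W$ and $\lambda_t>0$ with
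$$u_t=tw(0)+\lambda_tw(u_t).$$
The numbers $\lambda_t$ are bounded. Along a sequence $t\to0$, we have $\lambda_t\to\lambda\ge0$ and $u_t\to u\in X\setminus W$, with $u=\lambda w(u)$.

If $\lambda>0$, then $u\in I(u)$. By (c), $u\in D^\circ$, so $\|u\|=R$. Since $u=\frac{\lambda}{1+\lambda}g(u)$, property (P1) gives
$$0=\Theta(u,u)\le\tfrac{\lambda}{1+\lambda}\Theta(u,g(u))+\tfrac1{1+\lambda}\Theta(u,0)<0,$$
a contradiction.

If $\lambda=0$, then $u=0$ and $u_t/(t+\lambda_t)\to w(0)\in I(0)$. By (2.1), $u_t\in W$ for small $t$ in the sequence. This is again a contradiction.

In the remaining steps, we assume that (c) fails and disprove (b). As before, we may take the norm of $V$ to be regular.

**Step 2.** We construct a bounded continuous map $h$ from $H$ to a finite-dimensional subspace of $V$ such that
$$h(u)\in T_C(u)\ \text{ on } C,\qquad\delta_0:=\inf_{u\in C}\|u-h(u)\|_H>0. \tag{3.4}$$
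For the second property, it suffices that $h$ have no fixed point in $C$. Indeed, if $u_n\in C$ and $\|u_n-h(u_n)\|_H\to0$, then a subsequence of $h(u_n)$ converges, and its limit is a fixed point in $C$. If $0\notin C$, we can therefore take $h=0$.

Otherwise, there is $u_*\in D\cap\partial C$ with $u_*\in I(u_*)$. By Lemma 2.1(iii), $u_*\neq0$. Choose $e\in V$ independent of $u_*$, and $\ell_1,\ell_2\in H^*$ with
$$\ell_1(u_*)=\ell_2(e)=1,\qquad\ell_1(e)=\ell_2(u_*)=0.$$
Fix $\omega\in I(0)$ and put $q(u)=u_*+2\ell_2(u)e$. Choose disjoint open balls $U_0$ and $U_1$ of $H$, centered at $0$ and $u_*$, so small that:

- $\omega\in I(u)$ on $C\cap U_0$, and $q(u)\in I(u)$ on $C\cap U_1$;
- $\ell_1>\frac12$ on $U_1$;
- a point $su_*\in U_1$ belongs to $D^\circ$ if $s>1$, and does not belong to $C$ if $s<1$.

The last requirement can be met by (2.1). In particular, $su_*\in C$ with $s<1$ close to $1$ would give $u_*=su_*+(1-s)u_*\in C^\circ$.

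Choose $\tau>0$ with $\tau\omega\in U_0\cap D^\circ$ and $(1+2\tau)u_*\in U_1$. Let $\theta_0,\theta_1:H\to[0,1]$ be continuous, vanish outside $U_0$ and $U_1$, and equal $1$ near the segments $[0,\tau\omega]$ and $[u_*,(1+2\tau)u_*]$, respectively. Define
$$\sigma(s)=\tfrac{1+\tau}{\tau}\max\{0,1+2\tau-s\},\qquad h_0(u)=\theta_0(u)\tau\omega+\theta_1(u)\sigma(\ell_1(u))\,q(u).$$
Then $h_0$ is bounded and continuous, and $h_0(u)\in T_C(u)$ on $C$.

We find the fixed points of $h_0$ in $C$. There are none outside $U_0\cup U_1$, and the only one in $U_0$ is $y_0=\tau\omega$. A fixed point $u\in C\cap U_1$ satisfies $u=sq(u)$, where $s=\theta_1(u)\sigma(\ell_1(u))$. Applying $\ell_1$ gives $s=\ell_1(u)>\frac12$. Applying $\ell_2$ gives $\ell_2(u)=2s\ell_2(u)$, so $\ell_2(u)=0$. Thus $u=su_*$ with $1\le s<1+2\tau$ and $s=\sigma(s)$. So the only fixed point in $C\cap U_1$ is $y_1=(1+\tau)u_*$.

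By Lemma 2.3, a polygonal line in $D^\circ$ joins $y_0$ to $y_1$. Let $E$ be the span of this line and $e$. Let $W$ be the component of $D^\circ\cap E$ containing the line. The Jacobian determinant of $(\mathrm{id}-h_0)|_E$ equals $1$ at $y_0$. At $y_1$, it equals
$$\Big(1+\frac{1+\tau}{\tau}\Big)\big(1-2(1+\tau)\big)<0 .$$
Hence $\deg(\mathrm{id}-h_0,W,0)=0$.

Take $\kappa$ from Theorem 2.2, and extend it to a bounded continuous map $H\to E$ that vanishes outside $\operatorname{int}_HC_0$. The map $h=h_0+\kappa$ takes its values in $E$. It has no fixed point in $W$, and it equals $h_0$ on $E\setminus W$. So it has no fixed point in $C$. Finally, $h=h_0$ on $\partial C$, while $T_C(u)=V$ on $C^\circ$. This proves (3.4).

**Step 3.** We construct a compact map $w:V\to V$ and numbers $R,\delta>0$ such that
$$\|w(u)\|\ge\|u\|+1\ \text{ on } V,\qquad w(u)\in I(u)\ \text{ on } C, \tag{3.5}$$
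$$\|u-sw(u)\|\ge\delta\quad\text{for all } s\ge0\text{ and all } u\in C\text{ with }\|u\|\ge R. \tag{3.6}$$
To do so, we add to $h$ a term that is large in $V$ and small in $H$.

For $k\ge0$, take $w_k$ from Lemma 2.2(ii) with $Z=C\cap B_{k+1}$ and $\eta=\delta_0/(4\|i\|)$. By Lemma 2.1(i) and compactness, there is a nonincreasing sequence $\varepsilon_k\in(0,\delta_0/4]$ such that
$$w_k(u)+z\in I(u)\quad\text{for } u\in C\cap B_{k+1},\ z\in V,\ \|z\|_H\le\varepsilon_k .$$
Put $M=\sup_H\|h\|+\eta$. Since $i$ is compact and $\dim V=\infty$, there are $e_k\in V$ with
$$\|e_k\|=1,\qquad\|e_k\|_H\le\frac{\varepsilon_{k+1}}{3(k+M+2)} .$$
Choose their signs successively so that a norming functional of $e_k$ is nonnegative at $e_{k+1}$. Then, for $0\le s\le1$,
$$\|(1-s)e_k+se_{k+1}\|\ge\max\{1-s,2s-1\}\ge\tfrac13 .$$
With $\eta_k$ as in (3.3), put
$$\tilde e(t)=\sum_k\eta_k(t)e_k,\qquad z(t)=(t+M+1)\frac{\tilde e(t)}{\|\tilde e(t)\|}.$$
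Then $\|z(t)\|_H\le\varepsilon_{k+1}$ for $k\le t\le k+1$. Define
$$w(u)=h(u)+\sum_k\eta_k(\|u\|)\big(w_k(u)+z(\|u\|)\big).$$
This map is continuous, and it sends each ball into a bounded subset of a finite-dimensional subspace. It satisfies
$$\|u\|+1\le\|w(u)\|\le\|u\|+2M+1,\qquad\|w(u)-h(u)\|_H\le\delta_0/2 .$$
Together with Lemma 2.1(i), this proves (3.5). It also shows that $M':=\sup_V\|w\|_H$ is finite.

Let $u\in C$ and $s\ge0$ satisfy $\|u-sw(u)\|\le1$. Then $|s-1|\,\|w(u)\|\le2M+2$. Therefore
$$\|i\|\,\|u-sw(u)\|\ge\|u-w(u)\|_H-|s-1|M'\ge\frac{\delta_0}2-\frac{(2M+2)M'}{\|u\|+1}.$$
This gives (3.6) with $\delta=\min\{1,\delta_0/(4\|i\|)\}$ and $R$ large.

**Step 4.** We construct the operator. Let $\pi(u)=s(u)w(u)$ be the point nearest to $u$ on the ray $\{sw(u):s\ge0\}$. It is unique by strict convexity, and $0\le s(u)\le2$ by (3.5). These two facts imply that $s$ is continuous, so $\pi$ is compact.

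Put $d(u)=\|u-\pi(u)\|\le\|u\|$. The optimality conditions for $s(u)$ give
$$\langle J(u-\pi(u)),w(u)\rangle\le0,\qquad\langle J(u-\pi(u)),u\rangle=d(u)^2. \tag{3.7}$$
Define
$$\mu(u)=\max\{0,1-d(u)/\delta\},\qquad\nu(u)=\min\{1,\max\{0,R+1-\|u\|\}\},$$
$$Au=\frac{1+\|u\|^2}{1+d(u)}\,J(u-\pi(u))+\mu(u)Ju-\nu(u)J(w(u)).$$
The first coefficient is at least $\frac12$. By Lemma 2.5, $A$ is continuous, bounded and pseudomonotone. The last term is bounded and vanishes outside $B_{R+1}$, so $A$ has quadratic growth. By (3.7), for some constant $K$,
$$\langle Au,u\rangle\ge\Big(\frac{d(u)^2}{1+d(u)}+\mu(u)\Big)\|u\|^2-K\ge\min\Big\{\frac12,\frac{\delta^2}{4+2\delta}\Big\}\|u\|^2-K .$$
The second inequality follows by separating the cases $d(u)\le\delta/2$ and $d(u)>\delta/2$. So [H$_A$] holds.

Let $u\in C$. By (3.7),
$$\langle Au,w(u)\rangle\le\mu(u)\|u\|\,\|w(u)\|-\nu(u)\|w(u)\|^2 .$$
If $\|u\|\le R$, the right-hand side is negative by (3.5). If $R<\|u\|<R+1$, it is negative because $\mu(u)=0$ by (3.6). If $\|u\|\ge R+1$, then $\mu(u)=\nu(u)=0$, and $Au\ne0$ by (3.6).

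In every case, $Au\ne0$ and $\langle Au,w(u)\rangle\le0$. Since $w(u)$ lies in the open set $I(u)\subset T_C(u)$, the functional $Au$ takes a negative value on $T_C(u)$. Hence $u$ is not a solution, and (b) fails. $\square$

**Remark 3.2.** If $\dim V=\infty$, subquadratic growth in Theorem 3.1(b) cannot be relaxed to quadratic growth. A closed ball of $H$ of positive radius, centered in $V$ and missing the origin, satisfies Theorem 3.1(c) but not Theorem 3.2(c).

The origin enters Theorem 3.2 only as the center of coercivity. If [H$_A$] is imposed on $\langle Au,u-u_0\rangle$, a translation gives the same result with $u_0$ in place of $0$ and with the condition $u-u_0\notin I(u)$. Where $T_{C_0}(u)$ is a half-space, this condition reads $u_0-u\in T_C(u)$, which is the infinitesimal form of star-shapedness.

**Example 3.2.** Let $\psi:\mathbb R\to\mathbb R$ be bounded and $1$-Lipschitz, with $\psi(0)=0$ and $\partial\psi\equiv[-1,1]$. To obtain such a function, integrate on $[0,1]$ a function with values $\pm1$ that takes each value on a subset of positive measure of every interval, and extend the primitive evenly and periodically.

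Let $\dim V=\infty$, let $\ell_1,\ell_2\in H^*$ be independent on $V$, and put $C_0=\{u:\ell_2(u)\ge\psi(\ell_1(u))\}$. Since $\psi^0(x;a)=|a|$, we have
$$I(u)=\{w\in V:\ell_2(w)>|\ell_1(w)|\}\quad\text{for } u\in\partial C.$$
As $\psi(x)\le|x|$, condition (c) of Theorem 3.2 holds. On the other hand, $u\in\partial C$ and $v\in u+T_C(u)$ imply
$$|\ell_1(u)|\le|\ell_1(v)|+\ell_2(v)+\sup|\psi|.$$
No bounded set can therefore meet all the cones $u+T_C(u)$, and [H$_P$] fails.

Thus the word "bounded" cannot be deleted from Theorem 3.1(a). For linear growth, we have characterized solvability without boundedness only among the sets satisfying [H$_P$].

## 4. NONCONVEX SEMIPERMEABILITY PROBLEM

We apply Theorem 3.1 to the stationary heat conduction model considered in [7, 8]. Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. Its boundary is divided into disjoint measurable parts $\Gamma_1,\Gamma_2,\Gamma_3$, with $\Gamma_1$ of positive measure. Let
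$$V=\{v\in H^1(\Omega):v=0\text{ on }\Gamma_1\},\qquad\|v\|=\|\nabla v\|_{L^2}.$$
Denote by $K_1$ and $K_2$ the norms of the embedding $V\to L^2(\Omega)$ and of the trace $V\to L^2(\Gamma_2)$. Let $f\in V^*$, and put
$$\langle Au,v\rangle=\int_\Omega a(x,u,\nabla u)\cdot\nabla v\,dx,\qquad\varphi(v)=\int_\Omega g_1(v)\,dx+\int_{\Gamma_3}g_2(v)\,d\Gamma .$$
The temperature must be close to at least one of the profiles $c_1,\dots,c_N\in V$, with tolerances $r_k>0$:
$$C=\{v\in V:\ \|v-c_k\|_{L^2(\Omega)}\le r_k\text{ for some } k\}.$$
Here $T_C(u)$ is the part in $V$ of the Clarke tangent cone to the corresponding union of balls in $L^2(\Omega)$.

**Problem $(\mathscr P)$.** Find $u\in C$ such that, for all $v\in u+T_C(u)$,
$$\langle Au-f,v-u\rangle+\int_\Omega j_1^0(u;v-u)\,dx+\int_{\Gamma_2}j_2^0(u;v-u)\,d\Gamma+\varphi(v)-\varphi(u)\ge0 .$$

We make the following assumptions.

**[H$_a$]** $a:\Omega\times\mathbb R\times\mathbb R^d\to\mathbb R^d$ is a Carathéodory function, monotone in its last variable. It satisfies $|a(x,s,\xi)|\le k_0(x)+m_0(|s|+|\xi|)$ and $a(x,s,\xi)\cdot\xi\ge m_1|\xi|^2$, with $k_0\in L^2(\Omega)$ and $m_0,m_1>0$.

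**[H$_{j_1,j_2}$]** For $k=1,2$, the function $j_k:\mathbb R\to\mathbb R$ is locally Lipschitz and $|\partial j_k(s)|\le b_0+b_k|s|$, with $b_0,b_k>0$. Moreover, $m_1>b_1K_1^2+b_2K_2^2$.

**[H$_g$]** $g_1,g_2:\mathbb R\to\mathbb R$ are convex and grow at most quadratically.

**[H$_N$]** If $u\in C$ and $\|u-c_k\|_{L^2}\ge r_k$ for all $k$, then $u\notin\operatorname{conv}\{c_k:\|u-c_k\|_{L^2}=r_k\}$.

Put $U_k=\{v\in V:\|v-c_k\|_{L^2}<r_k\}$. Let $\mathcal N$ be the nerve of these sets. Its simplices are the nonempty index sets $S$ with $\bigcap_{k\in S}U_k\ne\emptyset$.

**Theorem 4.1.** *Under these assumptions, Problem $(\mathscr P)$ has at least as many solutions as $\mathcal N$ has components with nonzero Euler characteristic.*

*Proof.* **Step 1.** We check that the data are admissible. Take $H=L^2(\Omega)\times L^2(\Gamma_2)$ with
$$\|(y,z)\|_H^2=b_1\|y\|_{L^2}^2+b_2\|z\|_{L^2}^2,\qquad i(v)=(v,v|_{\Gamma_2}).$$
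Then $i$ is compact and injective, and $\|i\|^2\le b_1K_1^2+b_2K_2^2<m_1$.

The functional $j(y,z)=\int_\Omega j_1(y)\,dx+\int_{\Gamma_2}j_2(z)\,d\Gamma$ is Lipschitz on bounded sets. By Fatou's lemma (see [16, Section 2.7]), $j^0$ is at most the sum of the integrals of $j_1^0$ and $j_2^0$. So every solution of (3.1) solves $(\mathscr P)$. The Cauchy–Schwarz inequality then gives [H$_j$] with $a_j=1$. The functional $\varphi$ is finite, convex and continuous. The operator $A$ has linear growth, and $\langle Au,u\rangle\ge m_1\|u\|^2$.

Pseudomonotonicity follows from Minty's argument. Let $u_n\rightharpoonup u$ with $\limsup\langle Au_n,u_n-u\rangle\le0$. Since $u_n\to u$ in $L^2(\Omega)$, monotonicity gives
$$\liminf\langle Au_n,u_n-w\rangle\ge\int_\Omega a(x,u,\nabla w)\cdot\nabla(u-w)\,dx\quad\text{for all } w\in V.$$
Take $w=u+t(v-u)$ with $0<t<1$, so that $u_n-w=(1-t)(u_n-u)+t(u_n-v)$. Dividing by $t$ and letting $t\to0$, we get $\liminf\langle Au_n,u_n-v\rangle\ge\langle Au,u-v\rangle$.

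**Step 2.** We check [H$_L$] and [H$_P$]. Let $C_0$ be the product of the union of the closed balls with $L^2(\Gamma_2)$. If $u\in\bigcup_kU_k$, then $u\in C^\circ$ and $I(u)=V$.

For any other $u\in C$, let $S$ be the set of indices with $\|u-c_k\|_{L^2}=r_k$. Let $p$ be the $L^2$-projection of $u$ onto $\operatorname{conv}\{c_k:k\in S\}$. By [H$_N$],
$$(p-u,c_k-u)_{L^2}\ge\|p-u\|_{L^2}^2>0\quad\text{for } k\in S.$$
So $p-u$ is hypertangent at $u$ to each ball with index in $S$. The other balls are at positive distance from $u$, hence $p-u\in I(u)$. Thus [H$_L$] holds. The compact set $\operatorname{conv}\{c_1,\dots,c_N\}$ meets every $u+T_C(u)$, so [H$_P$] holds too.

**Step 3.** For $u$ and $p$ as in Step 2, the same inequality gives $u-t(p-u)\notin C$ for small $t>0$. Therefore $C^\circ=\bigcup_kU_k$. The sets $U_k$ are open and convex. By Lemma 2.3 and the Mayer–Vietoris sequence, the components of $C$ correspond to those of $\mathcal N$ and have the same Euler characteristics. Theorem 3.1 now applies. $\square$

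**Remark 4.1.** Let $c_1,\dots,c_N$ be orthonormal in $L^2(\Omega)$, let $2\le m\le N-1$, and let all tolerances equal $r$, where
$$1-\frac1m<r^2<1-\frac1{m+1}.$$
For any $s$ of the profiles, the barycenter is the only point of their convex hull equidistant from them. It also minimizes the largest distance to them, and that distance is $\sqrt{1-1/s}$. Hence [H$_N$] holds, and the simplices of $\mathcal N$ are the nonempty sets with at most $m$ elements. So $C$ is connected, and
$$\chi(C)=\sum_{s=1}^m(-1)^{s-1}\binom Ns=1-(-1)^m\binom{N-1}{m}.$$
This number is never $1$. Thus $C$ is not star-shaped with respect to any point, and the results of [4, 7, 8] do not apply.

The number vanishes only when $m=N-1$ is even. In every other case, Problem $(\mathscr P)$ has a solution. In the exceptional case, Theorem 3.1 provides an operator of linear growth satisfying [H$_A$], not necessarily a differential operator, for which (3.1) has no solution.
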